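# Subexponential-time annealing and tempering in the frozen phase of the maximum-average submatrix problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Metropolis dynamics on the $k\times k$ principal submatrices of a symmetric $N\times N$ Gaussian matrix, for $1\ll k\ll N$. In units of $\sqrt{\log(N/k)/k}$, the equilibrium measure is predicted to freeze at submatrix average $\sqrt2$, while the best known polynomial algorithm attains $4\sqrt2/3$. Let $L=k\log(N/k)$ be the leading-order entropy of the search space. We prove that, for every $\varepsilon>0$, simulated annealing with restarts finds an average of at least $4\sqrt2/3-\varepsilon$ within $e^{\varepsilon L}$ steps. Simulated tempering with explicit weights, which obeys detailed balance, does so in a single run. For this tempering chain the threshold is sharp. On any fixed range of inverse temperatures it follows an explicit out-of-equilibrium equation of state for a time exponential in $L$, and during that time it stays below $4\sqrt2/3$.

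---

The maximum-average submatrix (MAS) problem asks for $k$ rows and $k$ columns of a matrix whose common entries have the largest mean. Erba, Krzakala, Pérez Ortiz and Zdeborová [1] computed its equilibrium phase diagram for Gaussian matrices. For $1\ll k\ll N$ they found a frozen one-step replica symmetry breaking (1-RSB) phase between the rescaled averages $a_{\rm dyn}=\sqrt2$ and $a_{\rm opt}=2$. In this phase typical configurations are separated by extensive barriers. They also observed that the Incremental Greedy Procedure (IGP) of [2] goes well inside it, up to $a_{\rm IGP}=4\sqrt2/3\approx1.886$.

IGP assembles a submatrix row by row and has no relation to the Gibbs measure. One may therefore still expect freezing to mark the onset of exponential times for thermal dynamics. Indeed, the follow-up work [3] singles out algorithms obeying detailed balance as the ones that should fail in a frozen phase.

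We show that thermal dynamics can cross the frozen phase in subexponential time, up to the greedy threshold. Simulated annealing does this with restarts (Theorem 1). A reversible simulated tempering chain with explicit weights does it in one run (Theorem 2). At rescaled inverse temperature $b>\sqrt2$, this chain has submatrix average
$$\frac{4\sqrt2}{3}-\frac{4}{3b^3}$$
for an exponentially long time. The curve starts at $a_{\rm dyn}$ and tends to $a_{\rm IGP}$, so the greedy threshold is the zero-temperature end of a supercooled branch of the model. Throughout, "subexponential" means at most $e^{\varepsilon L}$ steps for any prescribed $\varepsilon>0$. We do not claim polynomial time.

The earlier rigorous results on MAS that concern us are stated for non-symmetric matrices; the same constants are found for the symmetric model in [1, 3]. The optimum and the local maxima were analyzed in [4]. Gamarnik and Li [2] introduced IGP and proved an overlap gap above $10/(3\sqrt3)\approx1.925$. Bhamidi, Gamarnik and Gong [5] proved that IGP is optimal among online algorithms. None of these results describes a Markov chain run for superpolynomially many steps.

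In other mean-field models, annealing is proved to sample at high temperature, where it follows the Gibbs measure [6, 7]. Langevin dynamics reaches the threshold energy of pure spherical models [8], which is the energy where stable local optima first appear. In MAS, traps are already typical at $\sqrt2$, and the dynamics has to get past them. Numerical work on random $K$-SAT shows that annealing can pass the dynamical transition, by an amount that depends on the scaling of the running time [9]. In the binary perceptron, the success of algorithms in a frozen phase has been linked to rare connected regions [10, 11]. We know of no earlier proof that temperature-driven Metropolis dynamics crosses a frozen 1-RSB phase up to the conjectured algorithmic threshold.

## I. The model

Let $J$ be a symmetric $N\times N$ matrix with zero diagonal and independent standard Gaussian entries above the diagonal. We take any sequence with $k\to\infty$ and $k/N\to0$, and set
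$$\ell=\log(N/k),\qquad L=k\ell .$$
Note that $k=o(L)$ and $\log N=o(L)$. "With high probability" (w.h.p.) means with probability tending to one. All other parameters are fixed as $N\to\infty$.

Let $\Omega$ be the set of $k$-subsets of $[N]$, so that $e^L\le|\Omega|\le e^{L+k}$. For $U\subset[N]$ and $S\in\Omega$ define
$$H(U)=\sum_{\{i,j\}\subset U}J_{ij},\qquad a(S)=\frac{2H(S)}{k\sqrt L}.$$
The principal submatrix indexed by $S$ has average $a(S)\sqrt{\ell/k}$. Its Gibbs weight is $e^{Lb\,a(S)/2}$, where $b$ is the rescaled inverse temperature of [1].

Two elements of $\Omega$ are *neighbours* if they differ by the exchange of one index. The Metropolis kernel $P_b$ does nothing with probability $1/2$. Otherwise it proposes a uniform neighbour $S'$ of $S$ and accepts it with probability $\min(1,e^{Lb(a(S')-a(S))/2})$.

*Simulated annealing* [12] — The parameters are a final inverse temperature $B>0$, a number of stages $n$ and a stage length $T$. Start from a uniform element of $\Omega$. For $j=1,\dots,n$, perform $T$ steps of $P_{jB/n}$.

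*Simulated tempering* [13] — The state is a pair $(S,b)$ with $b\in\mathcal B=\{0,B/k,2B/k,\dots,B\}$. Its weight is
$$\pi_b(S)=\exp\Big[L\Big(\frac{b\,a(S)}2-\Phi(b)\Big)\Big],\tag{1}$$
with $\Phi$ given in (2) below. Start with $S$ uniform and $b=0$. At each step, with probability $1/2$, update $S$ by $P_b$. Otherwise propose a uniform $b'\in\mathcal B$ and accept it with probability $\min(1,\pi_{b'}(S)/\pi_b(S))$. This chain is reversible for the weights (1), which we do not normalize.

## II. Analysis of the restricted free entropy

Let $\psi(y)=1+y^2$ for $0\le y\le1$ and $\psi(y)=2y$ for $y\ge1$. This is the free entropy of the random energy model. Define
$$\Phi(b)=\int_0^1\psi\big(|b|\sqrt{x/2}\big)\,dx=\begin{cases}1+b^2/4,&|b|\le\sqrt2,\\[2pt] \dfrac{2\sqrt2}{3}|b|+\dfrac1{3b^2},&|b|\ge\sqrt2.\end{cases}\tag{2}$$
Informally, the integrand is the contribution of an index added when a fraction $x$ of the submatrix is already in place. The same kind of integral describes recursive sampling in the continuous random energy model [14].

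The function $\Phi$ is $C^2$, with $0<\Phi''\le1/2$. For $b\ge0$ the associated average and entropy are
$$a_*(b)=2\Phi'(b)=2\int_0^1\min(bx,\sqrt{2x})\,dx=\begin{cases}b,&b\le\sqrt2,\\[2pt] \dfrac{4\sqrt2}3-\dfrac4{3b^3},&b\ge\sqrt2,\end{cases}\tag{3}$$
$$s_*(b)=\Phi(b)-\frac{b\,a_*(b)}2=\int_0^1\Big(1-\frac{b^2x}2\Big)_+dx.\tag{4}$$

For $b>\sqrt2$, $\Phi$ is smaller than the equilibrium free entropy found in [1]. The next two propositions show that it is the free entropy of the part of $\Omega$ that is accessible from infinite temperature. For $\mathcal R\subset\Omega$, let $\partial\mathcal R$ be the set of elements of $\mathcal R$ with a neighbour outside $\mathcal R$.

**Proposition 1 (a confining region).** *Fix $B,\tau>0$ and let $K=2B+3$. W.h.p. there is a set $\mathcal R\subset\Omega$ such that, for all $|b|\le B+1$,*
$$\pi_b(\mathcal R)\le e^{K\tau L},\qquad \pi_b(\partial\mathcal R)\le e^{-\tau L},\qquad \pi_0(\Omega\setminus\mathcal R)\le e^{-\tau L}.$$

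**Proposition 2 (a cooling path).** *Fix $B,\varepsilon>0$. There are deterministic $M=O(k)$ and $0=b_0\le\dots\le b_M=B$, with increments at most $\varepsilon$, for which the following holds w.h.p. There is a probability law $\mathbb Q$ on paths $(Y_0,\dots,Y_M)$ of consecutive neighbours in $\Omega$ such that, for all $t$ and $S$,*
$$|a(Y_t)-a_*(b_t)|\le\varepsilon\quad\mathbb Q\text{-a.s.},\qquad \mathbb Q(Y_t=S)\le e^{-(s_*(b_t)-\varepsilon)L}.$$

By (4) and $\Phi''\le1/2$, we have $\Phi(b)-b\,a_*(b_t)/2-s_*(b_t)\le(b-b_t)^2/4$. Hence, for all $b\in[0,B]$,
$$\mathbb Q(Y_t=S)\le\pi_b(S)\,\exp\Big[L\Big(\frac{(b-b_t)^2}4+(B+1)\varepsilon\Big)\Big].\tag{5}$$

Thus there is a route from infinite to low temperature whose free entropy cost is an arbitrarily small multiple of $L$. This alone does not control the dynamics, which could leave the route and fall into one of the traps that dominate the Gibbs measure. Proposition 1 provides the missing control: those traps lie behind a bottleneck. Both propositions are proved in the Supplemental Materials (SM).

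## III. The dynamical phase diagram

**Theorem 1 (annealing).** *For every $B>0$ there is $C>0$ with the following property. Fix $n\ge1$, $\theta\ge C/n^2$ and $\varepsilon>0$, and let $T=\lceil e^{\theta L}\rceil$. W.h.p. over $J$, the output $S$ of one annealing run satisfies*
$$\mathbb P\big(|a(S)-a_*(B)|\le\varepsilon\ \big|\ J\big)\ge e^{-Cn\theta L}.$$
*Consequently, for every $\varepsilon>0$ there are $B,n,\theta$ such that independent runs, with at most $e^{\varepsilon L}$ steps in total, w.h.p. produce a set with $a(S)\ge4\sqrt2/3-\varepsilon$.*

**Theorem 2 (tempering).** *Fix $B,\varepsilon>0$ and consider the tempering chain with weights (1). There is $c=c(B,\varepsilon)>0$ such that, w.h.p. over $J$ and the chain:*

1. *the chain reaches $b=B$ within $e^{\varepsilon L}$ steps;*
2. *every state $(S,b)$ visited in the first $e^{cL}$ steps satisfies $|a(S)-a_*(b)|\le\varepsilon$.*

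*Consequently, the time needed to reach $a(S)\ge a$ is $e^{o(L)}$ for fixed $a<a_*(B)$, and is at least $e^{\Omega(L)}$ for fixed $a>a_*(B)$.*

Theorem 2 gives three regimes for the tempering chain.

*Equilibrium branch* — For $b\le\sqrt2$ the average is $b$, the replica symmetric value of [1].

*Supercooled branch* — For $b>\sqrt2$ the average $a_*(b)$ lies strictly between $\sqrt2$ and the equilibrium value $\min(b,2)$. The chain reaches this branch in subexponential time and stays on it for exponential time. Every average below $a_{\rm IGP}$ is attained once $B$ is large enough.

*Inaccessible averages* — For every fixed $B$, reaching $a_{\rm IGP}$ takes exponential time.

## IV. Conclusions

On the exponential scale, freezing does not stop thermal search in the MAS problem. It is the point where the tempering chain leaves equilibrium. The chain is stopped only at the greedy threshold, which is also the limit for online algorithms [5]. This gives $a_{\rm IGP}$ an out-of-equilibrium interpretation of the kind sought in [1, 3].

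Three questions remain open. We do not know the true subexponential order of the running times. We do not know whether one monotone annealing run, or a quench to a fixed temperature, succeeds w.h.p. Finally, our exponential lower bound covers the tempering chain (1) and not arbitrary annealing schedules.

---

# Supplemental Materials

All inequalities below are claimed for sufficiently large $N$.

## I. The confining region

We prove Proposition 1. We assign to each index set an entropy $\delta$, which measures how many sets carry a similar coarse pattern of entries. The region $\mathcal R$ consists of the submatrices that can be assembled without passing through a set that has an exceptionally rare extension.

The entropy and its minimum over extensions are Gaussian analogues of notions used for random graphs [15, 16]. The use of submodularity to rearrange a chain of sets is borrowed from graph searching [17].

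### A. An almost submodular entropy

Write $\|U\|=|U|/k$. A partition of $U$ sorts the pairs in $U$ into cells, according to the parts containing their two ends. Set
$$Q=\sum_{\text{nonempty cells }E}\frac1{|E|}\Big(\sum_{e\in E}J_e\Big)^2 .$$
Let $c_n(U)$ be the maximum of $Q/(2L+2)$ over partitions of $U$ into at most $n$ parts. By Cauchy–Schwarz, refining a partition does not decrease $Q$.

With $n^+=(n+1)^2$ we have
$$c_n(A)+c_n(A')\le c_{n^+}(A\cup A')+c_{n^+}(A\cap A').\tag{S1}$$
To see this, label each index of $A\cup A'$ by its part in the optimal partition of $A$, or by its absence from $A$, and likewise for $A'$. The resulting partition refines both optimal partitions. Each of its cells is counted at least as often on the right as on the left.

For $A\subsetneq A'$ we also have
$$c_{n^+}(A')\ge c_n(A)+\frac{(H(A')-H(A))^2}{(2L+2)\,|A'|\,|A'\setminus A|}.\tag{S2}$$
Here we add $A'\setminus A$ as a new part and apply Cauchy–Schwarz to the new cells, which contain at most $|A'||A'\setminus A|$ pairs.

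Fix $\zeta\in(0,1)$, to be chosen small in terms of $B$ and $\tau$. Constants in $O(\zeta)$ depend only on $B$. Define
$$p_0=\lceil10/\zeta^2\rceil+1,\qquad \kappa_i=(\zeta^2/10)^{p_0+1-i}\quad(0\le i\le p_0),\qquad \eta=\kappa_0 .$$
Then $3\kappa_i\le\zeta$ and $p_0\eta\le\zeta$. Fix an integer $q\ge(40/\zeta^2+2)/\eta$. Let $n_1=1$ and $n_{j+1}=n_j^+$, and put
$$c(U)=\frac1q\sum_{j=1}^qc_{n_j}(U),\qquad \delta(U)=(1+\zeta)\|U\|-c(U),$$
$$d(A)=\min_{U\supset A}\delta(U),\qquad g(A)=\delta(A)-d(A)\ge0 .$$
The function $d$ is nondecreasing. We call $g(A)$ the *gap* of $A$, and we write $\bar A$ for a minimizer in $d(A)$.

Let $n=n_{q+1}$. For a fixed partition, $Q$ is chi-square with at most $n^2$ degrees of freedom. A set $U$ has at most $n^{|U|}$ partitions. Hence
$$\mathbb E\sum_{U\subset[N]}e^{L(c_n(U)-\|U\|)}\le(L+1)^{n^2/2}\,(1+nk/N)^N=e^{o(L)} .$$
W.h.p. the sum is at most $e^{L/q}$, and we work on this event for the rest of the section. It gives $c_{n_j}(U)\le\|U\|+1$ for all $j\le q+1$, and therefore
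$$\delta(U)\ge\zeta\|U\|-1.\tag{S3}$$
Since $\zeta\ell\ge\log2$, it also gives
$$\sum_{S\in\Omega}e^{-Ld(S)}\le\sum_U2^{|U|}e^{-L\delta(U)}\le e^{\zeta L}.\tag{S4}$$

Now average (S1) and (S2) over $n_1,\dots,n_q$. If $\|A\|,\|A'\|\le20/\zeta^2$, the shift from $n_j$ to $n_{j+1}$ costs at most $\eta$. Thus
$$\delta(A\cup A')+\delta(A\cap A')\le\delta(A)+\delta(A')+\eta.\tag{S5}$$
If moreover $A\subset A'$, then $\gamma:=c(A')-c(A)+\eta\ge0$ and
$$(H(A')-H(A))^2\le(2L+2)\,k^2\,\|A'\|\,\|A'\setminus A\|\,\gamma,\tag{S6}$$
$$\delta(A')\le\delta(A)+(1+\zeta)\|A'\setminus A\|+\eta.\tag{S7}$$
If $\|A\|\le5/\zeta$, then (S3) and $\delta(\bar A)\le2\|A\|$ give $\|\bar A\|\le11/\zeta^2$. So the size restriction holds in every application below.

### B. Definition of the region

Call a chain $\emptyset=A_0\subset\dots\subset A_p=V$ *admissible for* $S\in\Omega$ if $S\subset V$, $\|V\|\le5/\zeta$, and for all $i$
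$$\|A_i\setminus A_{i-1}\|\le\zeta,\qquad g(A_i)+\zeta^2\|A_i\|\le2\tau .$$
Let $\mathcal R$ be the set of $S$ that have an admissible chain. We may delete $A_i$ whenever $\|A_{i+1}\setminus A_{i-1}\|\le\zeta$, so we may assume $p\le p_0$.

**Lemma S1.** *Every $S\in\mathcal R$ has an admissible chain with $p\le p_0$, $\|V\|\le4/\zeta$, and*
$$\delta(V)\le\delta(W)+\zeta\qquad\text{whenever }S\subset W\subset V.\tag{S8}$$

*Proof.* Take an admissible chain with $p\le p_0$. Let $V'$ minimize $\delta$ among the sets between $S$ and $V$. Let $j\ge0$ be the largest index with $\|A_j\setminus V'\|\le\kappa_j$, and put $V''=V'\cup A_j$. By (S7),
$$\delta(V'')\le\delta(W)+3\kappa_j\qquad\text{whenever }S\subset W\subset V.\tag{S9}$$

We claim that the chain $(A_i\cap V'')_i$ is admissible. Its members with $i\le j$ are unchanged. Let $A=A_i$ with $i>j$, let $A''=A\cap V''$, and let $U=\overline{A''}$.

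Apply (S5) to $A$ and $U$, and use $\delta(A\cup U)\ge d(A)$. This gives
$$\delta(A\cap U)-\delta(U)\le g(A)+\eta .$$
Next apply (S5) to $A\cap U$ and $V''$. Their intersection is $A''$, and their union lies between $S$ and $V$. By (S9),
$$\delta(A'')\le\delta(A\cap U)+3\kappa_j+\eta .$$
Together these give $g(A'')\le g(A)+5\kappa_j$. On the other hand, the choice of $j$ gives
$$\zeta^2\|A\setminus A''\|\ge\zeta^2(\kappa_{j+1}-\kappa_j)\ge9\kappa_j .$$
So $g+\zeta^2\|\cdot\|$ has not increased, which proves the claim.

The new top set $V''$ satisfies (S8) by (S9). Taking $W=S$ and using (S3) gives $\|V''\|\le4/\zeta$. ∎

### C. The weight of the region and of its boundary

**Lemma S2.** *Let $\emptyset=S_0\subset\dots\subset S_p=S\in\Omega$, with $p\le p_0$ and $\|S_i\setminus S_{i-1}\|\le\zeta$. Suppose that $\delta(S_i)\le\delta(S)+r$ for all $i$. Then, for $|b|\le B+1$,*
$$L^{-1}\log\pi_b(S)\le-\delta(S)+(B+1)r+O(\zeta).$$

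*Proof.* Put $x_i=\|S_i\|$, $\Delta_i=x_i-x_{i-1}$ and $\delta_i=\delta(S_i)$. Put also
$$y_i=|b|\sqrt{(1+1/L)x_i/2},\qquad w_i=\max(1,y_i),\qquad \gamma_i=(1+\zeta)\Delta_i-(\delta_i-\delta_{i-1})+\eta\ge0 .$$
By (S6) and the arithmetic–geometric mean inequality,
$$\frac{b\,a(S)}2\le\sum_i2y_i\sqrt{\Delta_i\gamma_i}\le\sum_i\Big(w_i\gamma_i+\frac{y_i^2}{w_i}\Delta_i\Big).$$
Since $w_i+y_i^2/w_i=\psi(y_i)$, the right side equals
$$\sum_i\psi(y_i)\Delta_i-\sum_iw_i(\delta_i-\delta_{i-1})+O(\zeta).$$
The first sum is a Riemann sum and equals $\Phi(b)+O(\zeta)$. For the second, note that $\delta_0=0$ and that $w_i$ increases from $w_0=1$ to $w_p\le B+2$. Summation by parts gives
$$\sum_iw_i(\delta_i-\delta_{i-1})=\delta_p+\sum_i(w_i-w_{i-1})(\delta_p-\delta_{i-1})\ge\delta(S)-(B+1)r .\qquad∎$$

*Proof of Proposition 1.* Let $S\in\mathcal R$ and take the chain of Lemma S1. By (S5), (S8) and $d(A_i)\le d(V)$,
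$$\delta(A_i\cap S)-\delta(S)\le\delta(A_i)-\delta(V)+2\zeta\le2\tau-g(V)+2\zeta .$$
By (S8) we also have $\delta(S)\ge\delta(V)-\zeta\ge d(S)+g(V)-\zeta$. Lemma S2, applied to the sets $A_i\cap S$, therefore yields
$$L^{-1}\log\pi_b(S)\le-d(S)-g(V)+(B+1)\big(2\tau-g(V)\big)+O(\zeta).\tag{S10}$$

*Total weight* — Use $g(V)\ge0$ in (S10) and sum with (S4). This gives $\pi_b(\mathcal R)\le e^{(2(B+1)\tau+O(\zeta))L}$.

*Boundary* — Suppose that $S$ has a neighbour $S'\notin\mathcal R$, and write $S'\setminus S=\{v\}$. Appending $V\cup\{v\}$ to the chain cannot give an admissible chain for $S'$. The only condition that can fail is the gap condition for the new set, so $g(V\cup\{v\})>2\tau-5\zeta$.

By (S7) and the monotonicity of $d$, we have $g(V\cup\{v\})\le g(V)+\zeta$. Hence $g(V)>2\tau-6\zeta$. Now (S10) and (S4) give $\pi_b(\partial\mathcal R)\le e^{(-2\tau+O(\zeta))L}$.

*Complement* — Let $S\notin\mathcal R$ and take any chain from $\emptyset$ to $S$ with increments at most $\zeta$. Some member $A$ has $g(A)>2\tau-\zeta$. By (S7),
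$$d(S)\le\delta(\bar A\cup S)\le\delta(A)-g(A)+(1+\zeta)\|S\setminus A\|+\eta\le1-2\tau+3\zeta .$$
Since $\pi_0(S)=e^{-L}$, (S4) gives $\pi_0(\Omega\setminus\mathcal R)\le e^{(-2\tau+4\zeta)L}$.

Choosing $\zeta$ small proves all three bounds. ∎

## II. The cooling path

We prove Proposition 2. The path renews its indices on a hierarchy of time scales, as in the aging picture of [18]. Each index is favourably coupled to the slower indices present during its lifetime, as in IGP. We first plant such a path in the matrix. We then remove the planting by concentration, in the spirit of [19, 20].

### A. A template with separated time scales

Fix a large integer $R$. Constants in $O(1/R)$ depend only on $B$; other implicit constants may depend on $R$. For $u=0,\dots,R^{R+1}$ and levels $r=1,\dots,R$, put
$$\beta(u)=Bu/R^{R+1},\qquad i_r(u)=\lfloor u/R^{R-r}\rfloor .$$
Take disjoint abstract sets, called blocks, $V_{r,i}$ for $1\le i\le i_r(R^{R+1})+R$. The block $V_{r,i}$ is *active* at time $u$ if $i_r(u)<i\le i_r(u)+R$.

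Each block has size $\lfloor k/R^2\rfloor$ or $\lceil k/R^2\rceil$. The size depends only on $r$ and on $i \bmod R$, and is chosen so that the union $W_u$ of the $R^2$ active blocks has exactly $k$ elements. The union $\mathcal V$ of all blocks has $O(k)$ elements.

From $W_u$ to $W_{u+1}$, at most one block per level is replaced, by a block of the same size. Perform these replacements one element at a time. This gives $k$-sets $X_0,\dots,X_M\subset\mathcal V$ with $M=O(k)$. Set $b_t=\beta(u)$ for the sets from $W_u$ up to, but excluding, $W_{u+1}$, and set $b_M=B$.

Call $y$ a *parent* of $x$ if $y$ has a lower level than $x$ and their blocks are active together at some time. A block of level $r$ is active for at most $R^{R-r+1}$ consecutive times. During these times each lower counter $i_{r'}$ changes at most once. So the number of parents of an element of level $r$ is at most
$$(r-1)(R+1)\lceil k/R^2\rceil\le rk/R .$$
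If such an element belongs to $X_t$, then at least $R-1$ blocks of parents in each lower level lie in $X_t$. It therefore has $(r/R+O(1/R))k$ parents in $X_t$.

Let $x$ have level $r$ and first become active at time $u$. For each parent $y$ of $x$ set
$$\mu_{xy}=\mu_{yx}=\min\big(\beta(u),\sqrt{2R/r}\big)\sqrt{\ell/k}.$$
All other pairs have $\mu=0$. Then
$$\frac12\sum_{y\text{ parent of }x}\mu_{xy}^2\le\ell\,\min\Big(\frac{\beta(u)^2r}{2R},1\Big).\tag{S11}$$
If $x\in X_t$, then $|\beta(u)-b_t|\le B/R$. Also, $X_t$ has $k/R+O(R)$ elements in each level. A Riemann sum for (3) now gives
$$\frac2{k\sqrt L}\sum_{\{x,y\}\subset X_t}\mu_{xy}=a_*(b_t)+O(1/R).\tag{S12}$$

For $U\subset\mathcal V$ let $\Gamma(U)=\frac12\sum_{\{x,y\}\subset U}\mu_{xy}^2$. Charge each pair to its element of higher level. Then (S11) and a Riemann sum for (4) give
$$\Gamma(U)-\ell|U|\le\begin{cases}0&\text{for every }U,\\ -(s_*(b_t)-O(1/R))L&\text{if }U\supset X_t.\end{cases}\tag{S13}$$

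### B. The planted path

Assign to the elements of $\mathcal V$ disjoint pools in $[N]$, each of size $N_0=\lfloor N/|\mathcal V|\rfloor$. Note that $\log N_0=\ell+O(1)$. An *embedding* $\phi$ sends each element into its own pool. In the planted model, $\phi$ is uniform and $\mu_{xy}$ is added to $J_{\phi(x)\phi(y)}$ for every pair. Define
$$\Lambda_U(\phi)=\exp\sum_{\{x,y\}\subset U}\Big(\mu_{xy}J_{\phi(x)\phi(y)}-\frac{\mu_{xy}^2}2\Big),\qquad Z_X(\phi)=N_0^{-|\mathcal V|}\sum_{\phi'=\phi\text{ on }X}\Lambda_{\mathcal V}(\phi').$$
Then $Z=Z_\emptyset$ is the density of the planted law of $J$ with respect to the original law. The ratio $Z_X(\phi)/Z$ is the posterior probability, given $J$, of agreeing with $\phi$ on $X$.

Let $\phi$ be the planted embedding. Sort the embeddings $\phi'$ by the exact set $U$ on which they agree with $\phi$:
$$Z_X(\phi)=\sum_{U\supset X}N_0^{-|U|}\Lambda_U(\phi)\,Z'_U,\qquad Z'_U=N_0^{-|\mathcal V\setminus U|}\sum_{\phi':\ \{\phi'=\phi\}=U}\frac{\Lambda_{\mathcal V}(\phi')}{\Lambda_U(\phi)} .$$
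Because the pools are disjoint, the entries of $J$ appearing in $Z'_U$ carry no planted mean. Hence $\mathbb E Z'_U\le1$. By Markov's inequality and a union bound, w.h.p. $Z'_U\le3^{|\mathcal V|}$ for all $U$.

The variable $\log\Lambda_U(\phi)$ is Gaussian with mean $\Gamma(U)$ and variance $2\Gamma(U)=O(L)$. So w.h.p. it is at most $\Gamma(U)+O(\sqrt{kL})$ for all $2^{O(k)}$ sets $U$. Since $k=o(L)$, (S13) shows that w.h.p. in the planted model
$$Z\le e^{o(L)},\qquad Z_{X_t}(\phi)\le e^{-(s_*(b_t)-O(1/R))L}\quad\text{for all }t.\tag{S14}$$

Moreover, $Z\ge e^{-k}$ with planted probability at least $1-e^{-k}$, because $Z$ is the density. Finally, each $a(\phi(X_t))$ is Gaussian with mean (S12) and variance at most $2/L$.

Call an embedding *good* for $J$ if, for all $t$,
$$|a(\phi(X_t))-a_*(b_t)|\le\varepsilon/2,\qquad Z_{X_t}(\phi)/Z\le e^{-(s_*(b_t)-\varepsilon/2)L}.$$
For $R$ large, the planted embedding is good w.h.p., and the increments of $b_t$ are at most $\varepsilon$. Therefore, w.h.p. in the planted model, good embeddings have posterior mass at least $1/2$.

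Draw $\phi$ from the posterior conditioned on being good, and set $Y_t=\phi(X_t)$. The set $Y_t$ determines $\phi$ on $X_t$, so
$$\mathbb Q(Y_t=S)\le2e^{-(s_*(b_t)-\varepsilon/2)L}\le e^{-(s_*(b_t)-\varepsilon)L}.$$

### C. Removing the planting

Consider all laws on paths of $M$ steps that satisfy $\mathbb Q(Y_t=S)\le e^{-(s_*(b_t)-\varepsilon)L}$ for all $t$ and $S$. This family does not depend on $J$. Minimizing over it, define
$$G(J)=\min_{\mathbb Q}\ \max_{Y\in\operatorname{supp}\mathbb Q}\ \max_t|a(Y_t)-a_*(b_t)| .$$
We have shown that $G\le\varepsilon/2$ and $Z\le e^{o(L)}$ hold together w.h.p. in the planted model. Under the original law, therefore, $\mathbb P(G\le\varepsilon/2)\ge e^{-o(L)}$.

Each $a(S)$ is $\sqrt{2/L}$-Lipschitz in the independent entries of $J$, and hence so is $G$. Gaussian concentration gives
$$\mathbb P(|G-\mathbb EG|\ge\varepsilon/4)\le2e^{-\varepsilon^2L/64}.$$
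This forces $\mathbb EG\le3\varepsilon/4$, and then $G\le\varepsilon$ w.h.p. Proposition 2 follows. ∎

## III. Two estimates for reversible chains

Let $P$ be a Markov kernel on a finite set, reversible for positive weights $\pi$. For a subset $\mathcal R$, let $\partial\mathcal R$ be the set of its points from which $P$ can leave $\mathcal R$.

The first estimate is a discrete form of Moser's logarithmic estimate [21]. A related device for slowly mixing chains appears in [22].

**Lemma S3.** *If $0<\lambda\le1/2$, $f>0$ and $f\ge(1-\lambda)Pf$, then*
$$\mathcal E:=\frac12\sum_{x,y\in\mathcal R}\pi(x)P(x,y)\Big(\log\frac{f(y)}{f(x)}\Big)^2\le2\lambda\,\pi(\mathcal R)+\pi(\partial\mathcal R).$$

*Proof.* Since $Pf/f-1\le2\lambda$,
$$\sum_{x\in\mathcal R}\sum_y\pi(x)P(x,y)\Big(\frac{f(y)}{f(x)}-1\Big)\le2\lambda\,\pi(\mathcal R).$$
The terms with $y\notin\mathcal R$ sum to at least $-\pi(\partial\mathcal R)$. Symmetrize the other terms in $x$ and $y$, and use $z+1/z-2\ge(\log z)^2$. ∎

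We use this lemma in the following setting. Suppose that $\mathcal E\le e^{-\tau L+o(L)}$. Let $\xi_0,\dots,\xi_m$, with $m=O(k)$, be a random path such that:

- it stays in $\mathcal R$ with probability $1-o(1)$;
- $\mathbb P(\xi_t=x)\le e^{\tau L/2}\pi(x)$ for all $t$ and $x$;
- each step $x\to y$ with $x\ne y$ satisfies $\pi(x)P(x,y)\ge e^{-o(L)}\min(\pi(x),\pi(y))$.

Then $\mathbb P(\xi_t=x,\xi_{t+1}=y)\le e^{\tau L/2+o(L)}\pi(x)P(x,y)$ for $x\ne y$. On the event that the path stays in $\mathcal R$, each increment of $\log f$ thus has second moment at most $e^{-\tau L/2+o(L)}$. Summing the $O(k)$ increments gives
$$f(\xi_m)/f(\xi_0)\to1\quad\text{in probability}.\tag{S15}$$

The second estimate lets us pass from some time before $T$ to the time $T$ itself.

**Lemma S4.** *Suppose that $P(x,x)\ge1/2$ for all $x$. Let $f\ge0$ and $z,\alpha>0$. The set of $x\in\mathcal R$ with $\max_{t\le T}P^tf(x)\ge z$ and $P^Tf(x)<\alpha z$ has weight at most*
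$$2T\,\pi(\partial\mathcal R)+8(T+1)\,\alpha\,\pi(\mathcal R).$$

*Proof.* Call $x\in\mathcal R$ *safe* if the chain started at $x$ stays in $\mathcal R$ for $T$ steps with probability at least $1/2$. To leave $\mathcal R$ the chain must visit $\partial\mathcal R$. By stationarity, the unsafe points have weight at most $2T\pi(\partial\mathcal R)$.

Fix $t\le T$, and let $A$ be the set of safe points with $P^tf\ge z$ and $P^Tf<\alpha z$. Put $u=\lfloor(T-t)/2\rfloor$. Entrywise, $P^{T-t}\ge P^{2u}/2$. With inner products and norms in $L^2(\pi)$,
$$\alpha\,\pi(A)\ge\langle1_A,P^{T-t}1_A\rangle\ge\frac12\|P^u1_A\|_2^2\ge\frac{\langle1_A,P^u1_{\mathcal R}\rangle^2}{2\pi(\mathcal R)}\ge\frac{\pi(A)^2}{8\pi(\mathcal R)} .$$
Hence $\pi(A)\le8\alpha\pi(\mathcal R)$. Sum over $t$. ∎

## IV. The annealing and tempering dynamics

We fix a matrix $J$ for which the finitely many uses of Propositions 1 and 2 below are valid. All estimates are uniform over such $J$.

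### A. Proof of Theorem 1

Let $C=\max((K+2)B^2,\,2K+5)$, and put
$$h=\frac Bn,\qquad \tau=\frac\theta{K+2},\qquad \tau'=\theta+\tau,\qquad \lambda=e^{-(K+1)\tau L},\qquad \alpha=e^{-(K+1)\tau'L}.$$
Then $\tau\ge h^2$. After decreasing $\varepsilon$, we may assume that $(h+\varepsilon)^2/4+(B+1)\varepsilon\le\tau/2$.

Take the regions $\mathcal R$ and $\mathcal R'$ given by Proposition 1 for $\tau$ and $\tau'$, and the path given by Proposition 2. Let $t_j$ be the first index with $b_t\ge jh$. By (5),
$$\mathbb Q(Y_t=S)\le e^{\tau L/2}\pi_{jh}(S)\qquad\text{for }t_{j-1}\le t\le t_j,\tag{S16}$$
and likewise $\mathbb Q(Y_0=S)\le e^{\tau L/2}\pi_0(S)$. With $\mathbb Q$-probability $1-o(1)$, the path therefore starts in both regions and avoids their boundaries up to time $t_n$. It then stays in both.

Let $\nu_j$ be the law of the annealing run after stage $j$, and let $z_j=e^{-k-(2K+4)j\theta L}$. We prove by induction that, with $\mathbb Q$-probability $1-o(1)$,
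$$\nu_j(Y_{t_j})\ge z_j\,\pi_{jh}(Y_{t_j}).\tag{S17}$$
For $j=0$ this follows from $|\Omega|\le e^{L+k}$. For the induction step write $\pi=\pi_{jh}$ and $P=P_{jh}$.

*Changing the temperature* — Let $S=Y_{t_{j-1}}$. Since $\Phi$ is convex and $a_*$ is $1$-Lipschitz,
$$\frac1L\log\frac{\pi(S)}{\pi_{(j-1)h}(S)}\le\frac h2\Big(a(S)-a_*\big((j-1)h\big)\Big)\le h\varepsilon\le\tau .$$
So the set $D=\{S:\nu_{j-1}(S)\ge z_{j-1}e^{-\tau L}\pi(S)\}$ contains $Y_{t_{j-1}}$ with probability $1-o(1)$. By reversibility,
$$\nu_j/\pi=P^T(\nu_{j-1}/\pi)\ge z_{j-1}e^{-\tau L}\,P^T1_D .\tag{S18}$$

*Moving along the path* — Let $f=\lambda\sum_{t\ge0}(1-\lambda)^tP^t1_D$. It is positive by irreducibility, and $f=\lambda1_D+(1-\lambda)Pf$. Lemma S3 on $\mathcal R$ gives $\mathcal E\le3e^{-\tau L}$.

By (S16), we may apply (S15) to the segment from $t_{j-1}$ to $t_j$. Since $f\ge\lambda$ on $D$, we get $f(Y_{t_j})\ge\lambda/2$ with probability $1-o(1)$. The terms with $t>T$ contribute at most $e^{-\lambda T}\le\exp(-e^{\tau L})$ to $f$. Hence, with probability $1-o(1)$,
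$$\max_{t\le T}P^t1_D(Y_{t_j})\ge\lambda/3 .$$

*Waiting until the end of the stage* — Apply Lemma S4 on $\mathcal R'$, with the function $1_D$ and $z=\lambda/3$. The exceptional set has weight $O(Te^{-\tau'L})=O(e^{-\tau L})$. By (S16), $Y_{t_j}$ avoids it with probability $1-o(1)$. In that case $P^T1_D(Y_{t_j})\ge\alpha\lambda/3$. Since $e^{-\tau L}\alpha\lambda/3\ge e^{-(2K+4)\theta L}$, (S18) proves (S17).

Finally, $b_{t_n}=B$. Let $F$ be the set of $S$ with $|a(S)-a_*(B)|\le\varepsilon$ and $\nu_n(S)\ge z_n\pi_B(S)$. We have shown that $\mathbb Q(Y_{t_n}\in F)\ge1/2$. By (S16), $\pi_B(F)\ge e^{-\tau L/2}/2$. Thus
$$\nu_n(F)\ge z_n\,e^{-\tau L/2}/2\ge e^{-Cn\theta L}.$$

For the last assertion, choose $B$ with $a_*(B)\ge4\sqrt2/3-\varepsilon/2$. Apply the bound with accuracy $\varepsilon/2$ and $\theta=C/n^2$. Among $\lceil e^{2Cn\theta L}\rceil$ independent runs, one succeeds w.h.p. They use $\exp[(2C^2/n+C/n^2+o(1))L]$ steps in total, which is at most $e^{\varepsilon L}$ for $n$ large. ∎

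### B. Proof of Theorem 2

Let $P$ be the tempering kernel and let $\pi(S,b)=\pi_b(S)$. Since $|\Omega|\ge e^L$, the initial law is pointwise at most $\pi$. By stationarity of $\pi$, so is the law at every later time. For a region $\mathcal R$ from Proposition 1 we use the set $\mathcal R\times\mathcal B$, whose boundary is $\partial\mathcal R\times\mathcal B$.

*The equation of state* — We may assume $\varepsilon\le1$. Take $\tau=\varepsilon^2/(4K+4)$. Suppose that $\sigma(a(S)-a_*(b))>\varepsilon$ for a sign $\sigma$. Then $\Phi''\le1/2$ gives
$$\pi_b(S)\le e^{-\varepsilon^2L/4}\,\pi_{b+\sigma\varepsilon}(S).$$
By Proposition 1, such states in $\mathcal R\times\mathcal B$ have total weight at most $2(k+1)e^{-\tau L}$. The boundary has weight at most $(k+1)e^{-\tau L}$. The chain starts outside the region with probability at most $e^{-\tau L}$. A union bound over the first $e^{\tau L/2}$ steps proves item 2, with $c=\tau/2$.

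*The hitting time* — Now take $\tau=\varepsilon/(K+1)$ and $\lambda=e^{-\varepsilon L}$, with the corresponding region $\mathcal R$. Let $T_B$ be the first time at which $b=B$, and put $f(x)=\mathbb E_x(1-\lambda)^{T_B}$. Then $0<f\le1$, $f=1$ on $\{b=B\}$, and $f\ge(1-\lambda)Pf$ everywhere. Lemma S3 gives $\mathcal E\le3(k+1)e^{-\tau L}$.

Take the path of Proposition 2 with a sufficiently small accuracy parameter. Round each $b_t$ down to $\hat b_t\in\mathcal B$, and form the path
$$(Y_t,\hat b_t)\to(Y_{t+1},\hat b_t)\to(Y_{t+1},\hat b_{t+1}).$$
By (5), its marginals are at most $e^{\tau L/2}\pi$. By Proposition 1, it stays in $\mathcal R\times\mathcal B$ with probability $1-o(1)$. It ends at $b=B$, so (S15) gives $f(Y_0,0)\to1$ in probability. Hence, for each fixed $\rho>0$,
$$\frac{|\{S:f(S,0)\ge1-\rho\}|}{|\Omega|}\ge e^{-\tau L/2-o(L)}.\tag{S19}$$

It remains to pass from this set to a uniform start. The walk on $\Omega$ that jumps to a uniform neighbour has spectral gap $N/(k(N-k))\ge1/k$ [23]. We apply its Poincaré inequality to $f(\cdot,0)$. On edges inside $\mathcal R$ we use $|f-f'|\le|\log f-\log f'|$, and on the other edges we use $|f-f'|\le1$. This gives
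$$\operatorname{Var}_{\rm unif}f(\cdot,0)\le k\big(4\mathcal E+\pi_0(\Omega\setminus\mathcal R)\big)\le e^{-\tau L+o(L)} .$$
By Chebyshev's inequality, (S19) forces the uniform mean of $f(\cdot,0)$ to be at least $1-2\rho$. As $\rho$ is arbitrary, $\mathbb E(1-\lambda)^{T_B}\to1$. Therefore $\mathbb P(T_B>1/\lambda)\to0$, which is item 1.

For the final assertion, apply item 2 with an accuracy smaller than $|a-a_*(B)|$, and item 1 with any exponent smaller than the resulting $c$. Since $a_*$ is increasing, both bounds on the hitting time follow. ∎
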